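# The Sharp Slater Margin for Weakly Convex Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strictly feasible a weakly convex stochastic program must be in order to be solvable without a feasible starting point. Suppose that the $p$ constraints are $\rho$-weakly convex on a convex set of diameter $D_0$, and that an unknown point satisfies them with margin $\epsilon_0$. Earlier margin conditions ask for $2\rho D_0^2$, or for more than $\sqrt p\,\rho D_0^2$. We show that the exact threshold is $\rho D_0^2/4$. At or above it, a point within $\varepsilon$ of an $\varepsilon$-KKT point can be found with $O(\varepsilon^{-7})$ samples in every dimension, although no constraint qualification need hold. Below it, finding a nearly feasible point takes exponentially many oracle calls, and is NP-hard for one quadratic constraint. For every domain and every margin, the complexity is governed by the fractional covering number of the domain at radius $\sqrt{2\epsilon_0/\rho}$. We also show that the method PMQSopt of Zhang, Liu, Xiao and Zhang can fail at every margin below $\rho D_0^2/2$. A variant that periodically returns to the center of the domain keeps its expected $O(T^{-1/4})$ rates at every margin above $\rho D_0^2/4$.

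**Key words.** stochastic approximation, weak convexity, Slater condition, proximal method of multipliers, covering number, lower bounds.

## 1 Introduction

We study the stochastic program
$$
\min_{x\in X_0}\ f(x)=\mathbb E[F(x,\xi)]\quad\text{s.t.}\quad g_i(x)=\mathbb E[G_i(x,\xi)]\le0,\quad i=1,\dots,p, \tag{1.1}
$$
where $X_0\subset\mathbb R^n$ is compact and convex, with diameter at most $D_0$. Write $L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle$ and $\bar g=\max_i g_i$. The constraints are $\rho$-weakly convex, meaning that they become convex when $\frac\rho2\|x\|^2$ is added. Some point $\hat x\in X_0$, unknown to the algorithm, satisfies $\bar g(\hat x)\le-\epsilon_0$. We call $\epsilon_0$ the *Slater margin*.

For convex problems, any positive margin keeps the multipliers of stochastic approximation methods bounded; see Yu, Neely and Wei [20]. Davis and Drusvyatskiy [9] analyze weakly convex problems without functional constraints by means of the Moreau envelope.

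Results for nonconvex constraints assume more. Ma, Lin and Yang [16] use a nearly feasible start and a uniform Slater condition. Boob, Deng and Lan [6] assume *strong feasibility*, which in the form stated in [15, (2.3)] reads $\epsilon_0\ge2\rho D_0^2$. Liu and Xu [15] use a constraint qualification implied by strong feasibility. Curtis, Guo and Robinson [8] allow any starting point under a condition that excludes infeasible stationary points. A margin above $\rho D_0^2/2$ excludes such points, and Example 4.1 shows that a margin below this value does not.

Zhang, Liu, Xiao and Zhang [22] introduce PMQSopt, a proximal method of multipliers with quadratic approximations, and prove $O(T^{-1/4})$ rates for three averaged Karush–Kuhn–Tucker (KKT) measures. They present these rates as consequences of weak convexity and strict feasibility alone. Their multiplier bound [22, Lemma 2.5], however, also requires
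$$
\epsilon_0\ge\sqrt p\,\kappa_\Sigma D_0^2,
$$
where $\kappa_\Sigma>\rho$ bounds the curvature of the approximations.

The aim of this paper is to find out how much margin is really needed. Our first method uses the approximations of [22],
$$
q_i^t(x)=G_i(x^t,\xi_t)+\langle\nabla_xG_i(x^t,\xi_t),x-x^t\rangle+\tfrac12\langle\Sigma_i^t(x-x^t),x-x^t\rangle .
$$
We put $q^t=(q_1^t,\dots,q_p^t)$ and define $q_0^t$ in the same way from $F$ and $\Sigma_0^t$. The change from PMQSopt is Step 1.

**RPMQSopt**: a recentered proximal method of multipliers

**Step 0.** Input $c\in X_0$, positive integers $m,K$, and $\eta>0$. Set $T=mK$, $\sigma=1/m$, $\lambda^1=0$, $t=1$.

**Step 1.** If $m$ divides $t-1$, set $x^t=c$ and $\alpha=\tau=(1+\|\lambda^t\|_1)/(2\eta)$. Otherwise set $x^t=z^t$.

**Step 2.** Draw $\xi_t$. Choose $-\kappa_\Sigma I\preceq\Sigma_i^t\preceq0$ for $i=1,\dots,p$, put $\Sigma_0^t=\tau I-\sum_i\lambda_i^t\Sigma_i^t$, and compute
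$$
z^{t+1}\in\arg\min_{x\in X_0}\Big\{q_0^t(x)+\frac1{2\sigma}\big\|[\lambda^t+\sigma q^t(x)]_+\big\|^2+\frac\alpha2\|x-x^t\|^2\Big\},\qquad
\lambda^{t+1}=[\lambda^t+\sigma q^t(z^{t+1})]_+ .
$$

**Step 3.** If $t<T$, increase $t$ by one and go to Step 1.

**Output** $(x^R,\lambda^R)$, with $R$ uniform on $\{1,\dots,T\}$.

Our contributions are as follows.

- **(a)** If $\epsilon_0>\rho D_0^2/4$ and $c$ is the center of the smallest ball containing $X_0$, then RPMQSopt attains the expected rates of [22]. The required margin does not depend on $p$.
- **(b)** For every $X_0$, the cost of finding an approximate KKT point is bounded above and below by the fractional covering number of $X_0$ at radius $\sqrt{2\epsilon_0/\rho}$. The bounds agree up to dimension-free factors and an arbitrarily small change of radius. A dimension-free bound valid for all domains therefore exists if and only if $\epsilon_0\ge\rho D_0^2/4$.
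- **(c)** Below the same threshold, finding a nearly feasible point is NP-hard for one explicitly given quadratic constraint.
- **(d)** Knowledge of the center matters. A method that sees $X_0$ only through projections needs exponentially many steps at every margin below $\rho D_0^2/2$.

To our knowledge, no sharp margin was known. Several of our tools are classical. Convexification by a quadratic appears in [1, 6, 16], covering methods for global optimization in [7], and lower bounds from hidden wells in [18]. Bellare and Rogaway [5] derive hardness of quadratic programming from interactive proofs.

Section 2 proves that the multipliers of RPMQSopt stay bounded. Section 3 gives the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes.

## 2 Properties of RPMQSopt

Let $\mathcal O_0$ be an open convex set containing $X_0$, on which all expectations are finite. We use the assumptions of [22], with a common modulus for the constraints.

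- **(A1)** An oracle call at $x\in\mathcal O_0$ draws an independent sample $\xi$ and returns the values and gradients of $F(\cdot,\xi)$ and $G_i(\cdot,\xi)$ at $x$.
- **(A2)** $X_0$ has diameter at most $D_0$.
- **(A3)** $\|G(x,\xi)\|\le\nu_g$ on $\mathcal O_0$.
- **(A4)** $F(\cdot,\xi)$ and $G_i(\cdot,\xi)$ are continuously differentiable, with gradient norms at most $\kappa_f$ and $\kappa_g$.
- **(A5)** $\bar g(\hat x)\le-\epsilon_0<0$ for some $\hat x\in X_0$.
- **(A6)** $F(\cdot,\xi)$ is $\rho_0$-weakly convex and each $G_i(\cdot,\xi)$ is $\rho$-weakly convex, where $\rho_0,\rho>0$.

The letter $C$ denotes constants depending only on $p,D_0,\nu_g,\kappa_f,\kappa_g,\rho_0,\rho$. In the analysis of RPMQSopt they may also depend on $\kappa_\Sigma$ and on the number $\gamma$ below. They never depend on $n$ or on the shape of $X_0$. We write $B(x,r)$ for a closed ball, $\Delta_k$ for the probability simplex in $\mathbb R^k$, and $\Pi_{X_0}$ and $N_{X_0}$ for the projection and the normal cone.

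For $\gamma>0$, call $c\in X_0$ a *$\gamma$-anchor* if
$$
\bar g(u)+\tfrac\rho2\|u-c\|^2\le-\gamma\quad\text{for some }u\in X_0. \tag{2.1}
$$

**Remark 2.1.** By Jung's theorem [13], the smallest ball containing $X_0$ has radius at most $D_0/\sqrt2$. Its center lies in $X_0$. If $\epsilon_0>\rho D_0^2/4$, this center is a $\gamma$-anchor with $u=\hat x$ and $\gamma=\epsilon_0-\rho D_0^2/4$.

For a constant $c_0\in(0,1]$ to be fixed in Lemma 2.3, we require
$$
m\eta^2\le c_0,\qquad m\eta\ge1/c_0. \tag{2.2}
$$
This implies $\sigma\le\eta\le c_0$.

An *epoch* is a block of $m$ iterations that starts with a return to $c$. In the next three lemmas we fix an epoch with first index $t_0$ and put
$$
\mu=\lambda^{t_0},\qquad w=1+\|\mu\|_1,\qquad s=\eta/w=(\alpha+\tau)^{-1}.
$$
The symbol $\mathbb E_0$ denotes expectation given the samples drawn before this epoch.

**Lemma 2.1.** *Let $C_1=p(\nu_g+\kappa_gD_0+\kappa_\Sigma D_0^2/2)$. For each $t$ in the epoch, $\|\lambda^{t+1}-\lambda^t\|_1\le C_1\sigma$, and*
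$$
z^{t+1}=\Pi_{X_0}(x^t-sd^t),\qquad d^t=\nabla_xF(x^t,\xi_t)+\sum_i\lambda_i^t\nabla_xG_i(x^t,\xi_t)+e^t, \tag{2.3}
$$
*where $\|e^t\|\le C\sigma$ and $\|d^t\|\le Cw$. Moreover,*
$$
|q_i^t(z^{t+1})-G_i(x^t,\xi_t)|\le C\eta, \tag{2.4}
$$
$$
\big|(\lambda_i^{t+1})^2-(\lambda_i^t)^2-2\sigma\lambda_i^tG_i(x^t,\xi_t)\big|\le C\sigma\eta w. \tag{2.5}
$$

**Proof.** We have $\|q^t\|_1\le C_1$ on $X_0$. This gives the first bound, and hence $\|\lambda^t-\mu\|_1\le C_1$ for $t_0\le t\le t_0+m$.

As in [22, Theorem 3.1], the optimality condition in Step 2 is
$$
0\in\nabla q_0^t(z^{t+1})+\sum_i\lambda_i^{t+1}\nabla q_i^t(z^{t+1})+\alpha(z^{t+1}-x^t)+N_{X_0}(z^{t+1}).
$$
By the choice of $\Sigma_0^t$, this is (2.3) with $e^t=\sum_i(\lambda_i^{t+1}-\lambda_i^t)\nabla q_i^t(z^{t+1})$. The bounds on $e^t$ and $d^t$ follow from (A2) and (A4). Thus $\|z^{t+1}-x^t\|\le C\eta$, which gives (2.4).

Finally, $|[a+b]_+^2-a^2-2ab|\le b^2$ for $a\ge0$. Take $a=\lambda_i^t$ and $b=\sigma q_i^t(z^{t+1})$, and use (2.4) and $\sigma\le\eta$ to obtain (2.5). □

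Throughout the epoch, $L(\cdot,\lambda^t)$ is weakly convex with modulus
$$
\ell=\rho_0+\rho(\|\mu\|_1+C_1).
$$
For $a>\ell$, define the Moreau envelope
$$
\phi_a(x,\lambda)=\min_{y\in X_0}\Big\{L(y,\lambda)+\frac a2\|y-x\|^2\Big\}.
$$
For $t$ in the epoch, let $V_t=\phi_a(x^t,\lambda^t)$ and let $y^t$ be the minimizer. Then $V_t\le L(x^t,\lambda^t)$ and $\nabla_x\phi_a(x^t,\lambda^t)=a(x^t-y^t)$. Put $V_{t_0+m}=\phi_a(z^{t_0+m},\lambda^{t_0+m})$, the value just before the next return to $c$.

The next lemma follows the argument of [9], but it retains the gap $L-V_t$.

**Lemma 2.2.** *Let $a>\ell$ be determined at the start of the epoch. Then $V_{t_0}-V_{t_0+m}\le Cw$, and for each $t$ in the epoch,*
$$
\mathbb E_0V_{t+1}\le\mathbb E_0V_t-as\,\mathbb E_0\Big[L(x^t,\lambda^t)-V_t+\frac{a-\ell}2\|x^t-y^t\|^2\Big]+C(\sigma+a\eta^2). \tag{2.6}
$$

**Proof.** Each $V_t$ lies between the minimum and the maximum of $L(\cdot,\lambda^t)$ on $X_0$. This gives the first claim.

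By (2.3) and nonexpansiveness of the projection,
$$
\phi_a(z^{t+1},\lambda^t)\le L(y^t,\lambda^t)+\frac a2\|x^t-sd^t-y^t\|^2\le V_t+as\langle d^t,y^t-x^t\rangle+Ca\eta^2 .
$$
The term $e^t$ contributes at most $Cas\sigma\le Ca\eta^2$. Given the past, $d^t-e^t$ has mean $\nabla_xL(x^t,\lambda^t)$. Weak convexity gives
$$
\begin{aligned}
\langle\nabla_xL(x^t,\lambda^t),y^t-x^t\rangle&\le L(y^t,\lambda^t)-L(x^t,\lambda^t)+\frac\ell2\|y^t-x^t\|^2\\
&=V_t-L(x^t,\lambda^t)-\frac{a-\ell}2\|y^t-x^t\|^2 .
\end{aligned}
$$
Replacing $\lambda^t$ by $\lambda^{t+1}$ changes the envelope by at most $\nu_gC_1\sigma$. This proves (2.6). □

We now take $a$ only slightly larger than $\ell$. When the multiplier is large, the envelope at an anchor is then very negative, and it stays so for a whole epoch. This forces the multiplier down.

**Lemma 2.3.** *Let $c$ be a $\gamma$-anchor. If the constant $c_0$ in (2.2) is small enough, then*
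$$
\mathbb E_0\|\lambda^{t_0+m}\|^2\le\|\mu\|^2+C-\tfrac\gamma2\|\mu\|.
$$

**Proof.** The constants $C$ in this proof do not depend on $c_0$. Take $a=\ell+\gamma w/D_0^2$, so that $a\le Cw$ and $as\ge\gamma\eta/D_0^2$. Since $x^{t_0}=c$, the point $u$ in (2.1) gives
$$
V_{t_0}\le f(u)+\sum_i\mu_i\Big(g_i(u)+\frac\rho2\|u-c\|^2\Big)+\frac{a-\rho\|\mu\|_1}2D_0^2\le f(u)+C-\frac\gamma2w .
$$
The bracket in (2.6) is nonnegative, and $m(\sigma+a\eta^2)\le1+Cc_0w$. Hence, for every $t$ in the epoch,
$$
\mathbb E_0V_t\le f(u)+C-\tfrac\gamma2w+Cc_0w .
$$
Summing (2.6) over the epoch also gives
$$
\frac1m\sum_t\mathbb E_0[L(x^t,\lambda^t)-V_t]\le\frac{Cw}{mas}\le Cc_0w .
$$
Add these two bounds and use $f(u)-f(x^t)\le\kappa_fD_0$:
$$
\frac1m\sum_t\mathbb E_0\langle\lambda^t,g(x^t)\rangle\le C-\frac\gamma2w+Cc_0w .
$$
Now sum (2.5) over $i$ and over the epoch. Since $\sigma=1/m$ and $\eta\le c_0$,
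$$
\mathbb E_0\|\lambda^{t_0+m}\|^2-\|\mu\|^2\le C-\gamma w+Cc_0w .
$$
Choose $c_0$ so that $Cc_0\le\gamma/2$. □

**Proposition 2.1.** *Under the conditions of Lemma 2.3, $\mathbb E(1+\|\lambda^{km+1}\|_1)^2\le C$ for $k=0,\dots,K$.*

**Proof.** We use Hajek's exponential moment argument [12]. Let $Z=\|\mu\|$ and $Z'=\|\lambda^{t_0+m}\|$. Then $|Z'-Z|\le C_1$ and $2Z(Z'-Z)\le Z'^2-Z^2$. By Lemma 2.3, there is a constant $C_2$ such that $\mathbb E_0[Z'-Z]\le-\gamma/8$ whenever $Z\ge C_2$.

Put $\vartheta=\min\{1/C_1,\gamma/(16C_1^2)\}$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ yields
$$
\mathbb E_0e^{\vartheta Z'}\le e^{-\vartheta\gamma/16}e^{\vartheta Z}+e^{\vartheta(C_1+C_2)} .
$$
Iterating from $\lambda^1=0$ bounds the exponential moments, and hence the second moments, uniformly in $k$. □

## 3 Sample Complexities

We begin with the three averaged measures of [22].

**Theorem 3.1.** *Let (A1)–(A6) and (2.2) hold, and let $c$ be a $\gamma$-anchor. Let $A\ge1$ and $a_t=\max\{A,2\ell\}$, where $\ell$ is the modulus of the epoch containing $t$. Then, for $i=1,\dots,p$,*
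$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla_x\phi_{a_t}(x^t,\lambda^t)\|^2\le C\Big(\frac1{m\eta}+A\eta\Big),
$$
$$
\frac1T\sum_{t=1}^T\mathbb E\,g_i(x^t)\le C\Big(\frac1K+\eta\Big),\qquad
\Big|\frac1T\sum_{t=1}^T\mathbb E\,\lambda_i^tg_i(x^t)\Big|\le C\Big(\frac1K+\eta\Big).
$$

**Proof.** Sum (2.6) over an epoch with $a=a_t$. Since $a-\ell\ge a/2$ and $a\le CAw$,
$$
\frac1m\sum_t\mathbb E_0\|\nabla_x\phi_a(x^t,\lambda^t)\|^2\le\frac{C(w+ma\eta^2)}{ms}\le Cw^2\Big(\frac1{m\eta}+A\eta\Big).
$$
Proposition 2.1 gives the first bound.

By (2.4), $\sigma G_i(x^t,\xi_t)\le\lambda_i^{t+1}-\lambda_i^t+C\sigma\eta$. Sum this inequality over $t\le T$, take expectations, and divide by $\sigma T=K$. With Proposition 2.1 this gives the second bound. The same steps applied to (2.5) give the third. □

**Corollary 3.1.** *Let $\epsilon_0>\rho D_0^2/4$, and let $c$ be the center in Remark 2.1.*

1. *Let $m=K^3$, $\eta=K^{-2}$ and $A=\beta K$, where $\beta=2(\rho_0+\rho C_1)+1$. For large $K$, we have $a_t=\beta T^{1/4}$, and all three measures are $O(T^{-1/4})$.*
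2. *Let $\eta=\varepsilon^2$, $m=\lfloor c_0\varepsilon^{-4}\rfloor$, $K=\lceil1/\varepsilon\rceil$ and $A=1$. For small $\varepsilon$, the three measures are $O(\varepsilon^2)$, $O(\varepsilon)$ and $O(\varepsilon)$ after $T=O(\varepsilon^{-5})$ samples.*

**Proof.** Both choices satisfy (2.2). In part 1, $2\ell\le2(\rho_0+\rho C_1K)\le A$. □

Part 1 has the same envelope parameter and the same rates as [22, Theorem 3.2]. Signed averages, however, need not certify any single iterate, so we turn to a pointwise notion.

Call $y\in X_0$ an *$\varepsilon$-KKT point* if, for some $\lambda\ge0$,
$$
\operatorname{dist}\big(0,\nabla_xL(y,\lambda)+N_{X_0}(y)\big)\le\varepsilon,\qquad\bar g(y)\le\varepsilon,\qquad-\langle\lambda,g(y)\rangle\le\varepsilon. \tag{3.1}
$$
These conditions imply those of [22, (3.3)]. As there, complementarity is one-sided, whereas [6, 15] use an absolute value.

An *$\varepsilon$-solution* is a point $x\in X_0$ with $\bar g(x)\le\varepsilon$ that lies within distance $\varepsilon$ of an $\varepsilon$-KKT point. Let $Q(X_0,\epsilon_0,\varepsilon)$ be the least number of oracle calls with which a randomized algorithm returns an $\varepsilon$-solution, with probability at least $2/3$, on every problem satisfying (A1)–(A6). The algorithm knows $X_0$ and the constants in the assumptions.

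Define $r_0=\sqrt{2\epsilon_0/\rho}$ and the *fractional covering number* (compare [3])
$$
\mathcal N(X_0,r)=\Big(\sup_\pi\ \inf_{x\in X_0}\pi(B(x,r))\Big)^{-1},
$$
where $\pi$ ranges over probability measures on $X_0$. It is at most the number of balls of radius $r$, centered in $X_0$, that are needed to cover $X_0$.

We use the following result of Nemirovski, Juditsky, Lan and Shapiro [17, Section 3.1].

**Lemma 3.1.** *Let $Y$ be compact and convex, and let $\Psi(y,\theta)$ be continuously differentiable and convex–concave on $Y\times\Delta_k$. Suppose that unbiased estimates of $\nabla_y\Psi$ and $\nabla_\theta\Psi$ are available, with norms at most $M_1$ and $M_2$. Then $N$ steps of stochastic approximation return $\bar y\in Y$ with*
$$
\mathbb E\max_\theta\Psi(\bar y,\theta)-\min_y\max_\theta\Psi(y,\theta)\le C\,\frac{M_1\operatorname{diam}Y+M_2}{\sqrt N},
$$
*where $C$ is an absolute constant.*

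**Proposition 3.1.** *Let $0<r\le r_0$, $\gamma=\epsilon_0-\rho r^2/2$ and $\zeta>0$. With $C\,\mathcal N(X_0,r)\lceil\zeta^{-2}\rceil$ calls one can find $z\in X_0$ such that $\bar g(z)\le-\gamma+\zeta$ with probability at least $0.9$.*

**Proof.** Write $\mathcal N=\mathcal N(X_0,r)$, and choose $\pi$ with $\pi(B(x,r))\ge1/(2\mathcal N)$ for all $x\in X_0$. Draw $J$ points from $\pi$, where $J\in[6\mathcal N,12\mathcal N]$ is a power of two. With probability at least $1-e^{-3}>0.95$, one of them lies within $r$ of $\hat x$. Condition on such a draw.

For each drawn point $c$, run $N$ steps of Lemma 3.1 on
$$
\Psi(x,\theta)=\langle\theta,g(x)\rangle+\tfrac\rho2\|x-c\|^2,\qquad(x,\theta)\in X_0\times\Delta_p .
$$
If $\|c-\hat x\|\le r$, the saddle value is at most $-\gamma$. The resulting candidate $z_c$ then satisfies $\mathbb E[\bar g(z_c)+\gamma]_+\le C/\sqrt N$.

We select a candidate by elimination with growing sample sizes, in the spirit of [10]. In round $l=0,1,\dots$, pair up the survivors. Estimate $\bar g$ at each by the largest entry of the mean of $N_l=\lceil(3/2)^lN\rceil$ fresh samples of $G$. Keep the member of each pair with the smaller estimate. All rounds together cost at most $\sum_lJ2^{-l}N_l\le8JN$ calls.

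In round $l$, the smallest value of $\bar g$ among the survivors rises by at most the sum of the two estimation errors in the pair that contains the best survivor. The expected rise is thus at most $2\nu_g/\sqrt{N_l}$. These bounds sum to at most $C/\sqrt N$, so the winner $z$ satisfies $\mathbb E[\bar g(z)+\gamma]_+\le C/\sqrt N$. Take $N=\lceil(20C/\zeta)^2\rceil$ and apply Markov's inequality. □

If $\gamma>0$ and $\zeta=\gamma/2$, a successful output $z$ is a $\gamma/2$-anchor. After this search, Theorem 3.1 therefore applies at every positive margin.

To reach a KKT point we use a penalty that grows with the accuracy, as in the deterministic analysis of [14]. We track the constraint values recursively, as in [15], and estimate their increments at a random point of a segment, as in [21].

**Proposition 3.2.** *There is a constant $c_1\in(0,1]$ with the following property. Let $\varepsilon\in(0,1]$ and $\delta=c_1\varepsilon$. Given $z\in X_0$ with $\bar g(z)\le\delta$, one can find an $\varepsilon$-solution with probability at least $0.9$ using $C\varepsilon^{-7}$ calls.*

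**Proof.** Let $H\ge1$ be a constant, to be fixed below. Until then, the constants $C$ do not depend on $H$. Put
$$
d=H\delta^2,\qquad N=\lceil H^2\delta^{-4}\rceil,\qquad J=\lceil\delta^{-3}\rceil,\qquad\bar\rho=\rho_0+\rho .
$$
Set $g_0=G_0=0$, and give the vectors $e,b\in\mathbb R^p$ below a zeroth entry equal to $0$. The function
$$
h_e(y)=\delta\big(f(y)-\min_{X_0}f\big)+\max_{0\le i\le p}\big(g_i(y)+e_i\big)
$$
is nonnegative on $X_0$ and $\bar\rho$-weakly convex, and $|h_e-h_{e'}|\le\|e-e'\|$.

*The method.* We maintain a point $x^j$ and a vector $b^j$. The offset $e^j=b^j-g(x^j)$ is used only in the analysis. Start with $x^1=z$, and let $b^1$ be the mean of $N$ samples of $G(z,\xi)$ minus $H\delta\mathbf 1$. Let $y^j$ be the minimizer of
$$
P_j(y)=h_{e^j}(y)+\bar\rho\|y-x^j\|^2\quad\text{over }Y_j=X_0\cap B(x^j,d).
$$
For $y\in Y_j$ and $U$ uniform on $[0,1]$, the quantity
$$
\big\langle\nabla_xG_i(x^j+U(y-x^j),\xi),\,y-x^j\big\rangle \tag{3.2}
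$$
has mean $g_i(y)-g_i(x^j)$ and absolute value at most $\kappa_gd$.

Let $b^*=\max_{0\le i\le p}b_i^j$. Since $g_i(y)+e_i^j=b_i^j+g_i(y)-g_i(x^j)$, only the indices in $I=\{i:b_i^j\ge b^*-2\kappa_gd\}$ can attain the maximum in $h_{e^j}$ on $Y_j$. Up to a constant, $P_j(y)$ is therefore the maximum over probability vectors $\theta$ on $I$ of
$$
\delta f(y)+\bar\rho\|y-x^j\|^2+\sum_{i\in I}\theta_i\big(b_i^j-b^*+g_i(y)-g_i(x^j)\big).
$$
By (3.2), Lemma 3.1 applies with $M_1\le C$ and $M_2\le Cd$. Its $N$ steps give $x^{j+1}\in Y_j$ with
$$
\mathbb E[P_j(x^{j+1})-P_j(y^j)]\le Cd/\sqrt N\le C\delta^4 .
$$
Obtain $b^{j+1}$ by adding to $b^j$ the mean of $N$ fresh estimates (3.2) at $y=x^{j+1}$. Then $\mathbb E\|e^{j+1}-e^j\|\le C\delta^4$. Output $x^R$, with $R$ uniform on $\{1,\dots,J\}$.

*The analysis.* Since $P_j$ is $\bar\rho$-strongly convex, $P_j(y^j)\le h_{e^j}(x^j)-\frac{\bar\rho}2\|y^j-x^j\|^2$. Hence
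$$
\mathbb E\,h_{e^{j+1}}(x^{j+1})\le\mathbb E\,h_{e^j}(x^j)-\frac{\bar\rho}2\,\mathbb E\|y^j-x^j\|^2+C\delta^4 .
$$
Also $\mathbb E\,h_{e^1}(x^1)\le C\delta$ and $\mathbb E\|e^1+H\delta\mathbf 1\|\le C\delta$. Summing over $j$ gives
$$
\mathbb E\|y^R-x^R\|^2\le C\delta^4,\qquad\mathbb E\,h_{e^R}(x^R)\le C\delta,\qquad\mathbb E\|e^R+H\delta\mathbf 1\|\le C\delta .
$$
By Markov's inequality we can fix $H$ so that, with probability at least $0.9$,
$$
\|y^R-x^R\|<d,\qquad h_{e^R}(x^R)\le H\delta,\qquad-2H\delta\le e_i^R\le0\ \text{ for all }i .
$$
On this event $\bar g(x^R)\le3H\delta$ and $\bar g(y^R)\le3H\delta+\kappa_gd$. The ball constraint is inactive at $y^R$, so
$$
2\bar\rho(x^R-y^R)\in\delta\nabla f(y^R)+\sum_{i=1}^p\theta_i\nabla g_i(y^R)+N_{X_0}(y^R)
$$
for some $\theta\ge0$. Here $\theta_i>0$ only if $g_i(y^R)+e_i^R\ge0$, which forces $g_i(y^R)\ge0$.

For $\lambda=\theta/\delta$, the stationarity residual is thus at most $2\bar\rho H\delta$, and $\langle\lambda,g(y^R)\rangle\ge0$. Take $c_1=1/(H(3+\kappa_g+2\bar\rho))$. The number of calls is $O(JN)=O(\varepsilon^{-7})$. □

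**Theorem 3.2.** *For every $X_0$, every $r\in(0,r_0]$ and every $\varepsilon\in(0,1]$,*
$$
Q(X_0,\epsilon_0,\varepsilon)\le\frac{C\,\mathcal N(X_0,r)}{(\epsilon_0-\rho r^2/2+\varepsilon)^2}+\frac C{\varepsilon^7}.
$$

**Proof.** Apply Proposition 3.1 with $\zeta=\gamma+c_1\varepsilon$, which is at most $\nu_g+1$. Then apply Proposition 3.2. Both succeed with probability at least $0.81$. □

## 4 Lower Bound Analysis

The lower bounds use $f=0$ and no noise. They concern only the search for a nearly feasible point, so they do not depend on how stationarity or complementarity is measured. In Theorem 4.1 and its corollaries we assume $\kappa_g\ge\rho D_0$ and $\nu_g\ge\sqrt p\,\rho D_0^2/2$, so that (A3) and (A4) admit the hard instances.

### 4.1 Oracle complexity

**Theorem 4.1.** *For every $X_0$, every $r>r_0$ and every $\varepsilon\le\rho r_0(r-r_0)/4$,*
$$
Q(X_0,\epsilon_0,\varepsilon)\ge\tfrac23\,\mathcal N(X_0,r)-1 .
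$$

**Proof.** Write $\mathcal N=\mathcal N(X_0,r)$. We may assume $r<D_0$, since otherwise $\mathcal N=1$. Put $\zeta=(r-r_0)/4$ and $r_1=r-2\zeta$.

Let $Y\subset X_0$ be a finite $\zeta$-net of $X_0$. Consider the matrix game on $Y\times Y$ with payoff $\mathbf 1\{\|y-v\|\le r-\zeta\}$, and let $\omega$ be its value. The maximizer's optimal strategy gives mass at least $\omega$ to $B(x,r)$ for every $x\in X_0$. Hence $\omega\le1/\mathcal N$.

Draw $v$ from the minimizer's optimal strategy. For any $x\in\mathbb R^n$, choose $y\in Y$ within $\zeta$ of $\Pi_{X_0}(x)$. Then $\|v-x\|\le r_1$ implies $\|v-y\|\le r-\zeta$, so
$$
\Pr[\|v-x\|\le r_1]\le1/\mathcal N\quad\text{for all }x\in\mathbb R^n. \tag{4.1}
$$

Let every constraint equal
$$
g_v(x)=b-\frac\rho2\Big[r_1-\sqrt{\|x-v\|^2+\zeta^2}\Big]_+^2,\qquad b=\frac\rho2(r_0+\zeta)^2-\epsilon_0>\rho r_0\zeta\ge\varepsilon .
$$
This function is continuously differentiable, with $g_v(v)=-\epsilon_0$, $|g_v|\le\rho r^2/2$ and $\|\nabla g_v\|\le\rho r$.

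The bracket is the distance from $(x,\zeta)$ to the set $S=\{u\in\mathbb R^{n+1}:\|u-(v,0)\|\ge r_1\}$. Therefore
$$
g_v(x)+\frac\rho2\|x\|^2=b+\frac\rho2\sup_{u\in S}\big(\|x\|^2-\|(x,\zeta)-u\|^2\big)
$$
is a supremum of affine functions of $x$. So $g_v$ is $\rho$-weakly convex.

Consider an algorithm that makes $Q$ calls, and fix its random seed. Run it with every constraint value answered by $b$ and every gradient by $0$. Its queries and its output form at most $Q+1$ points that do not depend on $v$. If $v$ is farther than $r_1$ from all of them, the run on $g_v$ is identical, and the output has $g_v=b>\varepsilon$. By (4.1), the probability of success is at most $(Q+1)/\mathcal N$. □

The proof also gives $\mathbb E\,g_v(x)\ge b-(b+\epsilon_0)(Q+1)/\mathcal N$ for the output $x$. The same obstruction therefore applies to the signed average violation used in [22].

To evaluate the bound, we use a consequence of Fubini's theorem. For every random point $v$ of $X_0$,
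$$
1/\mathcal N(X_0,r)\le\sup_{c\in X_0}\Pr[\|v-c\|\le r]. \tag{4.2}
$$
For $k\ge2$, let $S_{k,M}=M^{-1/2}(\Delta_k)^M\subset\mathbb R^{kM}$. This product of simplices has diameter $\sqrt2$.

**Corollary 4.1 (the sharp margin).**

1. *If $\epsilon_0\ge\rho D_0^2/4$, then $Q(X_0,\epsilon_0,\varepsilon)\le C\varepsilon^{-7}$ for every $X_0$ and every $\varepsilon\in(0,1]$.*
2. *If $\epsilon_0<\rho D_0^2/4$, there are $\varepsilon,\kappa>0$ and sets $X_0\subset\mathbb R^n$ of diameter $D_0$, with $n$ arbitrarily large, such that $Q(X_0,\epsilon_0,\varepsilon)\ge e^{\kappa n}$.*
3. *For Euclidean balls and for cubes of diameter $D_0$, the same two statements hold with threshold $\rho D_0^2/8$.*

**Proof.** In part 1, $\mathcal N(X_0,r_0)=1$ by Jung's theorem, and Theorem 3.2 applies.

For part 2, rescale so that $D_0=\sqrt2$, which gives $r_0<1$. Choose $r>r_0$ and $k$ with $\omega=1-1/k-r^2>0$. Let $v$ be a uniformly random vertex of $S_{k,M}$. For $c\in S_{k,M}$, the quantity $\|v-c\|^2$ is an average of $M$ independent variables in $[0,2]$, each with mean at least $1-1/k$. Hoeffding's inequality and (4.2) give $\mathcal N(S_{k,M},r)\ge e^{M\omega^2/2}$. Now apply Theorem 4.1.

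A ball or a cube lies in one ball of radius $D_0/2$. For $r<D_0/2$, the case $k=2$ above handles the cube. For the ball, (4.2) with $v$ uniform gives $\mathcal N\ge(D_0/(2r))^n$. □

On other domains the complexity can pass through every polynomial degree.

**Corollary 4.2.** *Let $\epsilon_0<\rho/2$, and suppose that $\rho/(8\epsilon_0)$ is not an integer. For each sufficiently small fixed $\varepsilon$,*
$$
Q(\Delta_n,\epsilon_0,\varepsilon)=\Theta\big(n^{\lceil\rho/(8\epsilon_0)\rceil}\big)\qquad(n\to\infty).
$$

**Proof.** Let $k=\lceil\rho/(8\epsilon_0)\rceil$. All $r$ near $r_0$ satisfy $r<1$ and $k-1<1/(4r^2)<k$. By Theorems 3.2 and 4.1, it suffices to show that $\mathcal N(\Delta_n,r)=\Theta(n^k)$ for such $r$.

If the $k$ largest coordinates of $x\in\Delta_n$ sum to $a$, the others have squared norm at most $(a/k)(1-a)\le1/(4k)<r^2$. Keep the $k$ largest, round them to a fine fixed grid, and project onto $\Delta_n$. This produces a cover by $O(n^k)$ balls of radius $r$.

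For the lower bound, let $j=\max\{1,2k-2\}$ and $v=\mathbf 1_I/j$, where $I$ is a uniformly random set of $j$ indices. Fix $\omega\in(0,1/j)$ with $(j-k+1)(1/j-\omega)^2>r^2$. A point $c\in\Delta_n$ has at most $1/\omega$ coordinates above $\omega$. If $\|v-c\|\le r$, then $I$ contains at least $k$ of them. This has probability $O(n^{-k})$, and (4.2) applies. □

### 4.2 Computational complexity

The constant $1/4$ is not caused by hiding information in an oracle. It remains the threshold when the constraint is an explicit quadratic.

A *projection game* consists of a bipartite graph $(U,V,E)$, in which all vertices of $U$ have the same degree, and maps $\pi_e:\{1,\dots,k\}\to\{1,\dots,k\}$ for $e\in E$. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$.

We use the following consequence of the PCP and parallel repetition theorems [2, 19]; see [11] for the regular form. For every $\delta>0$ there is a $k$ for which it is NP-hard to distinguish games in which all edges can be satisfied from games in which at most a fraction $\delta$ can.

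On $S_{k,M}$ with $\rho=2$, the threshold $\rho D_0^2/4$ equals $1$.

**Theorem 4.2.** *Fix a rational $\delta\in(0,1/4)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm solves the following task: given a rational $2$-weakly convex quadratic $g$ with $\min_{S_{k,M}}g\le-(1-4\delta)$, find $x\in S_{k,M}$ with $g(x)\le\delta$. This holds with $k$, $\nu_g$ and $\kappa_g$ depending only on $\delta$.*

**Proof.** Take a projection game for this $\delta$. By taking disjoint copies, we may assume that $M=|U|$ is a perfect square. Write $x=M^{-1/2}(z_u)_{u\in U}$.

Define $(P_ez)_b=\sum_{a:\pi_e(a)=b}z_a$, and let $\bar z_v$ be the average of $P_ez_u$ over the edges $e=(u,v)$ at $v$. Put
$$
W(x)=\frac1{|E|}\sum_{e=(u,v)}\|P_ez_u-\bar z_v\|^2,\qquad g(x)=4\delta-\|x\|^2+\delta^{-2}W(x).
$$
The quadratic form $W$ is convex, so $g$ is $2$-weakly convex. Moreover, $W(x)\le|E|^{-1}\sum_e\|P_ez_u\|^2\le k\|x\|^2$. Hence $g$ and $\nabla g$ are bounded on $B(0,2)$ in terms of $\delta$ alone.

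If a labeling satisfies all edges, the corresponding vertex of $S_{k,M}$ has $\|x\|=1$ and $W(x)=0$. There $g(x)=-(1-4\delta)$.

Conversely, suppose that $x\in S_{k,M}$ and $g(x)\le\delta$. Since $\|x\|\le1$, we get $\|x\|^2\ge3\delta$ and $W(x)\le\delta^2$. Label $u$ by the index $a_u$ of a largest coordinate of $z_u$. That coordinate is at least $\|z_u\|^2$. Label $v$ at random according to $\bar z_v$. The edge $e=(u,v)$ is satisfied with probability
$$
(\bar z_v)_{\pi_e(a_u)}\ge\|z_u\|^2-\|P_ez_u-\bar z_v\| .
$$
Averaging over the edges, some labeling satisfies a fraction at least $\|x\|^2-\sqrt{W(x)}\ge2\delta$.

Running the supposed algorithm up to its time bound and checking its output would therefore distinguish the two kinds of games. □

### 4.3 The role of the center

**Example 4.1.** Let $\epsilon_0<\rho D_0^2/2$ and $b=\rho D_0^2/2-\epsilon_0$. Take
$$
X_0=[0,D_0],\qquad f(x)=-x,\qquad g(x)=b-\tfrac\rho2(D_0-x)^2,
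$$
so that $g(0)=-\epsilon_0$. Run PMQSopt from any point of $X_0$, with the parameters $\sigma=T^{-3/4}$, $\alpha=\beta T^{1/4}$, $\tau=T^{1/2}$ of [22]. With $s=(\alpha+\tau)^{-1}$, the computation behind (2.3) gives
$$
x^{t+1}=\Pi_{X_0}\big(x^t+s(1-\lambda^tg'(x^t)-e^t)\big),\qquad|e^t|\le C\sigma,\qquad\lambda^t\le C_1\sigma t .
$$
For $t\le2D_0/s+1$ we have $\lambda^t=O(T^{-1/4})$. For large $T$, the iterate therefore moves right by at least $s/2$ per step until it reaches $D_0$. It then stays there, because $g'(D_0)=0$. Hence $\frac1T\sum_tg(x^t)\to b>0$.

The choice $\rho=1$, $D_0=3$, $\epsilon_0=\kappa_\Sigma=2$ satisfies the condition $\sqrt p\,\kappa_\Sigma\le\epsilon_0$ printed in [22, Theorem 3.2]. The factor $D_0^2$ of [22, Lemma 2.5] must therefore be restored in that theorem.

**Remark 4.1.** Keep $X_0$ and $f$, and take $g(x)=\frac\rho2(x-r_0)|x-r_0|$ with $r_0<D_0$. The margin is $\epsilon_0$. There is no exact KKT point, since the only candidate is $r_0$ and $g'(r_0)=0$. For margins between $\rho D_0^2/4$ and $\rho D_0^2/2$, the results of Section 3 thus cover problems for which every constraint qualification fails at the solution.

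Finally, the center cannot be replaced by any use of projections.

**Proposition 4.1.** *For every $\theta<1/2$ there is $\delta>0$ with the following property. In each dimension $n$ there is a random instance with $\epsilon_0\ge\theta\rho D_0^2$ and with constants independent of $n$. Any method that accesses $X_0$ only through projections, and makes $Q$ projections and oracle calls in total, finds $x\in X_0$ with $g(x)<\delta$ with probability at most $(Q+1)e^{-n\delta^2/8}$.*

**Proof.** Let $v$ be uniform on the unit sphere, and let $\mathcal O_0$ be the open ball of radius $2$ about the origin. Take
$$
X_0=\operatorname{conv}\big(B(0,\delta)\cup\{v\}\big),\qquad g(x)=\delta-[\langle v,x\rangle-\delta]_+^2 .
$$
Here $\rho=2$, $D_0=1+\delta$ and $\epsilon_0=(1-\delta)^2-\delta$. Thus $\epsilon_0/(\rho D_0^2)\to1/2$ as $\delta\to0$.

Run the method with domain $B(0,\delta)$ and with $g\equiv\delta$. A spherical cap $\{v:\langle v,u\rangle\ge a\}$ with $\|u\|=1$ and $0\le a<1$ has measure at most $e^{-na^2/2}$ [4, Lemma 2.2]. So, except with the stated probability, every query and the output $y$ satisfy $\langle v,y\rangle\le\delta\|y\|/2$.

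At such points of $\mathcal O_0$ we have $g=\delta$ and $\nabla g=0$. The projections onto the two domains also agree. This is clear if $\|y\|\le\delta$. Otherwise $\bar y=\delta y/\|y\|$ satisfies
$$
\langle y-\bar y,v-\bar y\rangle=(\|y\|-\delta)\big(\langle v,y\rangle/\|y\|-\delta\big)\le0,
$$
so $\bar y=\Pi_{X_0}(y)$. The two runs therefore coincide, and the method fails. □

## 5 Conclusion

Weak convexity and the existence of a strictly feasible point do not by themselves make Problem (1.1) tractable. The cost is set by how many balls of radius $\sqrt{2\epsilon_0/\rho}$ are needed to cover the domain fractionally. Over all domains of diameter $D_0$, the threshold is $\epsilon_0=\rho D_0^2/4$, both for oracle complexity and for NP-hardness. Periodic returns to the center let the proximal method of multipliers work at every margin above it.

The sharpness proved here concerns the margin and the domain. We do not claim that the exponents of $\varepsilon$ are optimal, and better pointwise rates are known under constraint qualifications [6, 8, 15]. Our pointwise upper bound also uses the one-sided complementarity condition of [22]. We have not determined the threshold for the two-sided condition.
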